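# Junction Tree Expectation Propagation for a Gaussian Process in a Box: Divergence and a Rice Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a stationary Gaussian process lies in a box $[-a,a]$ at $N$ equally spaced inputs converges as $N\to\infty$, but its Expectation Propagation (EP) estimate has been observed to drift to zero. A junction tree over tuples of $k$ neighbouring inputs has been suggested as a cure. We determine when the cure works, for Hölder continuous kernels with a spectral density and for the zero-mean fixed points of EP. If the process is not mean-square differentiable, the estimate tends to zero for every width $k=o(N)$, while a width proportional to $N$ keeps the largest estimate bounded away from zero. If the process is differentiable, pairs suffice. For all $2\le k=o(N)$ the largest estimate then converges to the same limit, a variational form of Rice's formula, which gives the exit probability of a wide box correctly to leading order. For Matérn kernels of smoothness below one we also find the exact rate of divergence. With kernel $e^{-|s|/2}$, factorized EP gives $N^{-1/(4a^2)+o(1)}$, and the largest junction tree estimate with variances bounded away from $a^2$ is $(N/k)^{-1/(8a^2)+o(1)}$.

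## 1. Introduction

Expectation Propagation (EP) replaces the non-Gaussian terms of a model by Gaussian ones, which are tuned until moments agree locally (Opper and Winther, 2000; Minka, 2001). It is usually accurate on latent Gaussian models, and this makes its failures informative.

Opper, Paquet and Winther (2013, Section 8.3) found a simple failure. They considered the probability that an Ornstein–Uhlenbeck process lies in a box at $N$ inputs, and observed numerically that the logarithm of the EP estimate diverges while the true value settles. Following a remark of Hennig, they attributed this to redundancy among neighbouring constraints. They suggested that a junction tree over neighbours could address it, but did not pursue the idea.

This paper asks what that junction tree approximation computes as the grid is refined. The answer is that it counts *exits* from the box. Factorized EP pays for every input at which its Gaussian approximation lies outside the box. A junction tree of width $k$ pays only when an input lies outside and the previous $k-1$ lie inside. For sublinear widths, the expected number of such exits stays bounded precisely when the process is mean-square differentiable. We show that this decides whether the zero-mean fixed points diverge. In particular, they still diverge on the example for which the cure was proposed.

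Cunningham, Hennig and Lacoste-Julien (2011) studied how redundant constraints degrade factorized EP for Gaussian probabilities. The guarantees of Dehaene and Barthelmé (2015, 2018) concern smooth terms in fixed dimension. Chains of neighbouring events also underlie the bound of Hunter (1976) and Worsley (1982), which is a discrete version of the crossing bound of Rice (1945; see Efron, 1997), and the product approximations of Glaz and Johnson (1984). Those methods evaluate local probabilities under the prior. EP instead chooses its Gaussian measure self-consistently, and we know of no earlier analysis of its limit in this problem.

### 1.1 Overview

Section 2 introduces the model, with the Ornstein–Uhlenbeck process as a running example. Section 3 describes junction tree EP, and Section 4 states the results. Section 5 expresses the free energy through exit probabilities. This is applied to differentiable processes in Section 6 and to rough ones in Sections 7 and 8. Section 9 examines the fourth-cumulant correction. Two spectral calculations are left to the appendices.

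## 2. A Gaussian Process in a Box

Let $x(s)$ be a centred stationary Gaussian process, with law $P$ on $[0,1]$ and kernel
$$\kappa(s)=\frac1{2\pi}\int e^{i\omega s}f(\omega)\,d\omega,\qquad \kappa(0)=1 .$$
Angle brackets denote expectations. **Throughout, we assume that the spectral density $f$ exists and that**
$$d(h):=\big\langle (x(h)-x(0))^2\big\rangle^{1/2}\le Ch^{\vartheta}\quad\text{for some }\vartheta\in(0,1].$$
The process is mean-square differentiable if and only if $\lambda_2=\frac1{2\pi}\int\omega^2f\,d\omega$ is finite.

Put $s_n=n/N$ and $x_n=x(s_n)$ for $n=1,\dots,N$, and let $p_0=\mathcal N(\mathbf 0,\mathbf K)$ be their joint density. The model is
$$p(\mathbf x)=\frac1Z\prod_{n=1}^N\mathbb I\big[|x_n|\le a\big]\,p_0(\mathbf x).$$
Paths are continuous, so $Z\to Z_\infty=P(\max_s|x(s)|\le a)>0$.

We say that the kernel is of *Matérn type* with smoothness $\nu>0$ if
$$f(\omega)\asymp(1+|\omega|)^{-1-2\nu},\qquad f(\omega)\sim f_\infty|\omega|^{-1-2\nu}\quad(|\omega|\to\infty).$$
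For $\nu<1$ this gives $d(h)\asymp h^\nu$ on $(0,1]$. The running example $\kappa(s)=e^{-|s|/2\ell}$ has $\nu=\frac12$ and $f_\infty=1/\ell$.

### 2.1 Gaussian Tools

Positive constants $c,C$ never depend on $N$ or $k$. Below, $q=\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ is a nondegenerate Gaussian on the grid, with variances $v_n=\Sigma_{nn}$.

**(G1)** Suppose $\mathrm{KL}(q\|p_0)\le D$, and write $(\xi,\zeta)$ for the prior covariance of two linear functionals. Then $\langle\xi\zeta\rangle_q=(\xi,(\mathbf I+H)\zeta)$, where the eigenvalues of the symmetric operator $H$ satisfy $\sum_i[h_i-\log(1+h_i)]\le2D$. Hence
$$\|H\|_{\rm HS}\le C(1+D),\qquad e^{-1-2D}\,\mathbf K\preceq\boldsymbol\Sigma\preceq C(1+D)\,\mathbf K .$$
The same holds for centred Gaussian laws of the whole path (Bogachev, 1998). Every event satisfies $q(E)\le(D+\log2)/\log(1/p_0(E))$. Thus convergence in probability transfers from the prior to $q$ when $D$ is bounded.

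**(G2)** If $\boldsymbol\Sigma\preceq L\mathbf K$, the oscillation of $\mathbf x$ over an interval of length $h$ exceeds $t$ with probability at most $2\exp(-ct^2/(Lh^{2\vartheta}))$. This follows from the Dudley and Borell inequalities (Adler and Taylor, 2007).

**(G3)** For a quadratic polynomial $g\neq0$, write $\|g\|=\|g\|_{L^2(q)}$. In every dimension, $\|g\|_{L^p(q)}\le(p-1)\|g\|$ for $p\ge2$ (Janson, 1997), and $q(|g|\le t\|g\|)\le C\sqrt t$ (Carbery and Wright, 2001).

## 3. Junction Tree Expectation Propagation

For a set $A$ of sites, let $S_A$ be the event that $|x_i|\le a$ for all $i\in A$. Fix a width $1\le k\le N$, and define
$$A_n=\{i\ge1:\ n-k<i<n\},\qquad B_n=A_n\cup\{n\},\qquad w=k/N .$$
The cliques are $B_k,\dots,B_N$, with power $D_A=1$. The separators are $A_{k+1},\dots,A_N$, with power $D_A=-1$.

Each clique or separator $A$ receives a term $g_A$, the exponential of a quadratic in $\mathbf x_A$. The approximation is $q=p_0\prod_Ag_A^{D_A}/Z_q$. At a *fixed point*, every tilted density $q\,\mathbb I[S_A]/(g_AZ_A)$ has the same mean and covariance as $q$, and the estimate is
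$$Z_{\rm EP}=Z_q\prod_AZ_A^{D_A}.$$
This is the construction in Section 3 and Appendix A of Opper et al. (2013). It is factorized EP for $k=1$, and the tree approximation of Opper and Winther (2005) for $k=2$.

The model is invariant under $\mathbf x\mapsto-\mathbf x$, and EP updates started at the prior preserve this symmetry. **All fixed points in this paper have zero mean.** We write $Z^*$ for the largest $Z_{\rm EP}$ among them.

### 3.1 The Free Energy

Suppose $\boldsymbol\Sigma_{AA}$ is the second moment matrix of some density on $[-a,a]^A$. Then there is a unique even quadratic polynomial $u_A(\mathbf x_A)$ for which
$$q_A=q\,e^{u_A}\,\mathbb I[S_A]$$
is a density with these moments. Such matrices form an open set, on which $u_A$ varies smoothly (Wainwright and Jordan, 2008, Chapter 3). The other coordinates are linear-Gaussian given $\mathbf x_A$, so the full covariance of $q_A$ is $\boldsymbol\Sigma$.

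Let $J_A=\mathrm{KL}(q_A\|q)=\langle u_A\rangle_q$, with $q_\emptyset=q$, and define
$$F(q)=\mathrm{KL}(q\|p_0)+\sum_{n=1}^N\Delta_n,\qquad \Delta_n=J_{B_n}-J_{A_n}. \tag{1}$$
Set $F=\infty$ if some $q_{B_n}$ does not exist. The first $k$ terms telescope, so the sum equals $\sum_AD_AJ_A$. This is the entropy form of the EP free energy (Heskes et al., 2005). Part (a) below is the Pythagorean identity of Csiszár (1975).

**Lemma 1.**

*(a) If $A\subset B$ and $q_B$ exists, then $J_B-J_A=\mathrm{KL}(q_B\|q_A)\ge q_A(S_B^c)$.*

*(b) The fixed points are the stationary points of $F$, and at each of them $\log Z_{\rm EP}=-F$.*

*(c) Every clique $B$ satisfies $F\ge\mathrm{KL}(q\|p_0)+J_B$. The sublevel sets of $F$ are compact, and $\log Z^*=-\min F$.*

*Proof.* (a) Quadratics have the same mean under $q$ and $q_B$. Therefore $J_B-J_A=\langle u_B-u_A\rangle_{q_B}=\mathrm{KL}(q_B\|q_A)$. Since $q_B$ is supported on $S_B$, this is at least $-\log q_A(S_B)$.

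(b) At a fixed point the tilted densities are the $q_A$. Rescaling $g_A$ leaves $Z_{\rm EP}$ unchanged, so we may take $g_A=e^{-u_A}$ and $Z_A=1$. Thus $q$ is a fixed point exactly when
$$W=\log(q/p_0)+\sum_AD_Au_A$$
is constant. In that case $-\log Z_q=\langle W\rangle_q=F$.

Now differentiate $J_A=\langle\log q_A\rangle_{q_A}-\langle\log q\rangle_q$ in $\boldsymbol\Sigma$. Scores have mean zero and the moments agree, so the derivative is that of $\langle u_A\rangle_q$ with $u_A$ held fixed. Likewise, the derivative of $F$ is that of $\langle W\rangle_q$ with $W$ held fixed. It vanishes exactly when $W$ is constant.

(c) Pair each separator with its adjacent clique on the side away from $B$, and apply (a). It follows that on a sublevel set, $\boldsymbol\Sigma$ stays in a compact set of positive definite matrices and the tilted densities are uniformly integrable. Their weak limits are densities, so limit points lie in the open set where $F$ is smooth. The minimum is therefore attained and stationary. ∎

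### 3.2 A Single Site

Write $q_n=q_{\{n\}}$ and $J(v_n)=J_{\{n\}}$. The marginal of $x_n$ under $q_n$ is $r_{v_n}$, where $r_v(t)\propto e^{-\beta t^2/2}$ is the density on $[-a,a]$ with variance $v\in(0,a^2)$. Let $\tau=1/v-\beta$, and let $c_4$ be the fourth cumulant of $r_v$. Integrating $(t\,r_v)'$ and $(t^3r_v)'$ gives
$$\tau v=2a\,r_v(a)>0,\qquad \beta c_4=-\tau v\,(a^2-3v). \tag{2}$$

Let $\phi_v$ be the $\mathcal N(0,v)$ density. As $v/a^2\to0$ we have $\beta a^2\to\infty$, so Equation (2) yields
$$\beta v\to1,\qquad \tau a^2=e^{-(1+o(1))a^2/2v},\qquad r_v/\phi_v\to1\ \text{ uniformly on }[-a,a]. \tag{3}$$
By continuity, for each $\bar v<a^2$,
$$c\,\phi_v\le r_v\le C\phi_v\quad\text{on }[-a,a],\quad\text{for all }v\le\bar v. \tag{4}$$
Also $J(v)\to\infty$ as $v\uparrow a^2$. Together with Lemma 1 and (G1), this shows that
$$F(q)\le C\quad\Longrightarrow\quad \mathrm{KL}(q\|p_0)\le C\ \text{ and }\ c\le v_n\le a^2-c\ \text{ for all }n. \tag{5}$$

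For $k=1$ the fixed point is unique. Indeed, any fixed point has $\boldsymbol\Sigma^{-1}=\mathbf K^{-1}+\operatorname{diag}(\tau_n)$ with $\tau_n>0$. The cavity precisions $\beta_n$ are then positive, so $v_n<a^2/3$. In this range $c_4<0$, and
$$2J''(v)=\frac{d\tau}{dv}=\frac{2}{2v^2+c_4}-\frac1{v^2}>0 .$$
Hence $F$ is strictly convex on a convex set that contains every fixed point.

## 4. The Continuum Limit

The width $k$ may depend on $N$. Unless stated otherwise, $a$ and the kernel are fixed and $N\to\infty$.

When $\lambda_2<\infty$, let $\mathcal Q$ be the set of centred Gaussian path laws $Q$ with $\mathrm{KL}(Q\|P)<\infty$ whose variance function satisfies $\max_sv(s)<a^2$. Define
$$\mathcal F(Q)=\mathrm{KL}(Q\|P)+J(v(0))+2\int_0^1r_{v(s)}(a)\,\big\langle x'(s)^+\,\big|\,x(s)=a\big\rangle_Q\,ds. \tag{6}$$
The last term is Rice's formula for the expected number of exits through the two walls, with the tilted density at the wall in place of the Gaussian one.

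**Theorem 2.** *Under the standing assumptions of Section 2:*

1. *If $k=1$, then $Z^*\to0$.*
2. *If $\lambda_2=\infty$ and $2\le k=o(N)$, then $Z^*\to0$.*
3. *If $\liminf k/N>0$, then $\liminf Z^*>0$.*
4. *If $\lambda_2<\infty$ and $2\le k=o(N)$, then $-\log Z^*\to\inf_{\mathcal Q}\mathcal F<\infty$. This limit satisfies*
$$\inf_{\mathcal Q}\mathcal F\ \sim\ \frac{\sqrt{\lambda_2}}{\pi}\,e^{-a^2/2}\ \sim\ -\log Z_\infty\qquad(a\to\infty).$$

Parts 1 and 2 apply to every zero-mean fixed point, since $Z^*$ is the largest estimate. In part 4 the limit does not depend on $k$, so sublinear widths beyond two gain nothing in the limit.

For a kernel of Matérn type, put
$$\alpha=1+2\nu,\qquad b=\frac1{\alpha\sin(\pi/\alpha)},\qquad \mathcal I(v)=\nu b\left(\frac{bf_\infty}{v}\right)^{1/2\nu}.$$

**Theorem 3.** *Let the kernel be of Matérn type, and set*
$$M=\begin{cases}N&\text{if }k=1,\\ (N/k)^{1-\nu}&\text{if }2\le k=o(N)\text{ and }\nu<1,\end{cases}\qquad\qquad v_*=\frac{a^2}{2\log M}.$$
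*Fix $\bar v\in(0,a^2)$. In either case, for large $N$ there are fixed points with $\max_nv_n\le\bar v$. One of them has the largest $Z_{\rm EP}$, and it satisfies*
$$-\log Z_{\rm EP}\sim\mathcal I(v_*),\qquad \max_nv_n\sim\frac1N\sum_nv_n\sim v_* .$$

The choice $\bar v=a^2/3$ admits the unique factorized fixed point. It also admits every fixed point with normalizable cavities, because its tilted marginals are symmetric and log-concave on $[-a,a]$.

### 4.1 Ornstein–Uhlenbeck Example

Here $b=\frac12$ and $\mathcal I(v)=1/(8\ell v)$. For the fixed points of Theorem 3,
$$\log Z_{\rm EP}\sim-\frac{\log N}{4a^2\ell}\quad(k=1),\qquad\quad \log Z_{\rm EP}\sim-\frac{\log(N/k)}{8a^2\ell}\quad(2\le k=o(N)).$$
A junction tree of any fixed width thus removes half of the divergence. The failure occurs for every $a$, including boxes whose true probability is arbitrarily close to one.

## 5. The Free Energy Counts Exits

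For $k\ge2$, the event of an *exit* at site $n\ge2$ is $E_n=S_{A_n}\setminus S_{B_n}$. We proceed in three steps:

1. Adding a rarely violated constraint changes $J$ by almost exactly the probability of violating it.
2. The tilted densities of $k-1$ consecutive windows are all close to one single-site tilted density.
3. An exit probability is found by shifting the path until it meets the wall.

### 5.1 Adding a Constraint

**Lemma 4.** *Let $A\subset B$, suppose $\|q_A/q\|_{L^2(q)}\le C_0$, and put $\epsilon=q_A(S_B^c)$. There is a constant $C$, depending only on $C_0$, such that for $\epsilon\le1/C$ the density $q_B$ exists and*
$$\|u_B-u_A\|\le C\epsilon^{3/4},\qquad \epsilon\le J_B-J_A\le\epsilon+C\epsilon^{3/2}.$$

*Proof.* By (G3) and the Cauchy–Schwarz inequality, every quadratic $g$ satisfies
$$c\|g\|\le\|g\|_{L^2(q_A)}\le\|g\|_{L^4(q_A)}\le C\|g\|.$$
Consider the convex function $\Psi(g)=\langle e^g\,\mathbb I[S_B]\rangle_{q_A}$ on even quadratics in $\mathbf x_B$ with $\langle g\rangle_{q_A}=0$. The inequality $e^g\ge1+g+g^2/2+g^3/6$ and Hölder's inequality give
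$$\Psi(g)\ge1-\epsilon-C\epsilon^{3/4}\|g\|+(c-C\epsilon^{1/2})\|g\|^2-C\|g\|^3 .$$
On a sphere whose radius is a large multiple of $\epsilon^{3/4}$, this exceeds $\Psi(0)=1-\epsilon$. So $\Psi$ has a minimizer $g$ inside the sphere, and $\Psi(g)\ge1-\epsilon-C\epsilon^{3/2}$.

Stationarity at $g$ says that $q_Ae^g\,\mathbb I[S_B]/\Psi(g)$ has the second moments of $q_A$. This density is therefore $q_B$. Hence $u_B-u_A=g-\log\Psi(g)$ and $J_B-J_A=-\log\Psi(g)$. ∎

### 5.2 A Group of Windows

Let $G_j=\{n\le N:\ j<n<j+k\}$. For $n\in G_j$, every $A_n$ contains $j$, and the events $E_n$ are disjoint. For an interval $U$ of sites, let $X_U$ be the event that $U$ has both a site inside and a site outside the box.

**Lemma 5.** *Fix $\theta\in(0,1]$ and $\bar v<a^2$. Suppose that $k\ge2$, $\max_nv_n\le\bar v$, and*
$$q(X_U)\le\eta\,(|U|/k)^\theta\quad\text{for all intervals with }|U|\le k .$$
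*If $\eta$ is small enough, then $F(q)<\infty$ and, for every $j<N$,*
$$\sum_{n\in G_j}\Delta_n=\big(1+O(\eta^{1/8})\big)\sum_{n\in G_j}q_j(E_n)+O\big(e^{-c\eta^{-1/4}}\big).$$
*The constants and the threshold for $\eta$ depend only on $\theta$ and $\bar v/a^2$.*

*Proof.* Equation (4) gives $q_j\le Cq$, so $q_j(S_{A_n}^c)\le C\eta$ for $n\in G_j$. By Lemma 4, $q_{A_n}$ exists and $z_n=u_{A_n}-u_{\{j\}}$ has norm at most $C\eta^{3/4}$. By (G3), $q_{A_n}/q$ is then bounded in $L^2(q)$, and Lemma 4 can be applied again starting from $A_n$.

If $B$ extends $A_n$ by $l<k$ sites at one end, the Cauchy–Schwarz inequality gives
$$q_{A_n}(S_B^c)\le C\eta^{1/2}(l/k)^{\theta/2}.$$
Take first $B=B_n$, and then $B=A_m\cup A_n$ starting from each of $A_m$ and $A_n$. We obtain
$$\Delta_n=\big(1+O(\eta^{1/4})\big)\,q_{A_n}(E_n),\qquad \|z_m-z_n\|\le C\eta^{3/8}\big(|m-n|/k\big)^{3\theta/8}.$$

Let $z^*=\max_{n\in G_j}|z_n|$. Join each $n$ to $j+1$ by dyadic steps. There are at most $k/2^i$ possible steps of length $2^i$, so (G3) gives, for $p\ge4/\theta$,
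$$\|z^*\|_{L^p(q)}\le Cp\,\eta^{3/8}\Big(1+\sum_{2^i\le k}(2^i/k)^{3\theta/8-1/p}\Big)\le Cp\,\eta^{3/8}.$$
Thus $\langle\exp(cz^*/\eta^{3/8})\rangle_q\le2$. Finally,
$$\sum_{n\in G_j}q_{A_n}(E_n)=\Big\langle\sum_{n\in G_j}e^{z_n}\,\mathbb I[E_n]\Big\rangle_{q_j}.$$
Where $z^*\le\eta^{1/8}$, each weight is $1+O(\eta^{1/8})$. The events are disjoint, so the error from the complement is at most $C\langle e^{z^*}\mathbb I[z^*>\eta^{1/8}]\rangle_q\le Ce^{-c\eta^{-1/4}}$. ∎

To check the hypothesis, suppose $\boldsymbol\Sigma\preceq L\mathbf K$ and put $h=|U|/N$. For any $i\in U$ and $t>0$, (G2) gives
$$q(X_U)\le q\big(\big||x_i|-a\big|\le t\big)+2\exp\big(-ct^2/(Lh^{2\vartheta})\big). \tag{7}$$
The first term is at most $Ct$, whatever the variance. If $L\le w^{-\vartheta/2}$ and $h\le w$, the choice $t=h^{\vartheta/2}$ yields
$$q(X_U)\le Ch^{\vartheta/2}. \tag{8}$$
We may then take $\theta=\vartheta/2$ and $\eta=Cw^{\vartheta/2}$. By (G1), whenever $2\le k=o(N)$, $\max_nv_n\le\bar v$ and $\mathrm{KL}(q\|p_0)\le w^{-o(1)}$, we therefore have, uniformly in $j$,
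$$\sum_{n\in G_j}\Delta_n=(1+o(1))\sum_{n\in G_j}q_j(E_n)+O(w^2). \tag{9}$$
The groups with $j=1,k,2k-1,\dots$ partition $\{2,\dots,N\}$. There are $O(1/w)$ of them, so their additive errors sum to $o(1)$.

### 5.3 Locating an Exit

Suppose $x_i=y_i+t\psi_i$ with $0<\psi_i\le2$. Site $i$ meets the upper wall when $t$ equals
$$T_i=\frac{a-y_i}{\psi_i}=t+\frac{a-x_i}{\psi_i}.$$
If $T$ oscillates by at most $a$ on $B_n$, then
$$E_n\text{ occurs with }x_n>a\quad\Longleftrightarrow\quad T_n<t\le\min_{i\in A_n}T_i . \tag{10}$$
The lower wall plays no part, because for such $t$ we have $a-x_i\le2(T_i-T_n)\le2a$. The length of this range of $t$ depends only on $\mathbf y$, and we denote it by
$$\Lambda_n=\Big(\min_{i\in A_n}T_i-T_n\Big)^+ .$$

## 6. Differentiable Processes

This section proves part 4 of Theorem 2. Here we may take $\vartheta=1$.

### 6.1 The Rice Limit

Consider any sequence of laws $Q\in\mathcal Q$ with bounded $\mathrm{KL}(Q\|P)$ and $\max_sv(s)\le\bar v<a^2$. Let $q$ be the restriction of $Q$ to the grid. We claim that
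$$\sum_n\Delta_n=\mathcal F(Q)-\mathrm{KL}(Q\|P)+o(1). \tag{11}$$

By (G1), $v(s)$ is uniformly Lipschitz and bounded below, and $x'$ is uniformly mean-square continuous. The integrands in Equation (6) are therefore bounded and equicontinuous.

Fix a group $G_j$. On $|s-s_j|\le w$, use the decomposition of Section 5.3 with
$$t=x_j,\qquad\psi(s)=\langle x(s)x_j\rangle_Q/v_j .$$
Then $\psi=1+O(w)$, and the derivatives $\psi'$ are bounded and equicontinuous. The residual $y$ is independent of $t$. Passing from $q$ to $q_j$ only changes the density of $t$ to $r_{v_j}$. The variable
$$\xi=-T'(s_j)=y'(s_j)+a\psi'(s_j)$$
has the law of $x'(s_j)$ given $x(s_j)=a$.

Under $P$, paths are absolutely continuous. By stationarity they are almost surely differentiable at any given point. The difference quotients at that point, over all lags up to $w$, thus converge uniformly in probability, at a rate independent of the point. By (G1) this remains true under $Q$. Consequently, uniformly in $j$ and $n\in G_j$,
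$$N(T_i-T_n)=(n-i)(\xi+e_i),\qquad \max_{i\in A_n}|e_i|\to0\ \text{ in probability}.$$
Since $n-1\in A_n$, we have $|N\Lambda_n-\xi^+|\le\max_i|e_i|$. Moreover $N\Lambda_n\le N|T_{n-1}-T_n|$, which is bounded in $L^2$. Hence $N\langle\Lambda_n\rangle=\langle\xi^+\rangle+o(1)$.

By (G2), $\max|y|\le w^{1/2}$ outside an event of probability $O(w^2)$. When this bound holds, $T=a+O(w^{1/2})$. The ranges in Equation (10) then lie just below $T_j=a$, where the density of $t$ is $r_{v_j}(a)+o(1)$. The exceptional event contributes $O(w^2)$ to $\sum_{G_j}\langle\Lambda_n\rangle$ by Cauchy–Schwarz, and $O(w^2)$ to $\sum_{G_j}q_j(E_n)$ by disjointness. Counting both walls,
$$\sum_{n\in G_j}q_j(E_n)=\frac{|G_j|}{N}\Big(2r_{v_j}(a)\langle\xi^+\rangle+o(1)\Big)+O(w^2).$$
Summing Equation (9) gives a Riemann sum for the integral in Equation (6). As $\Delta_1=J(v(0))+o(1)$, Equation (11) follows.

The set $\mathcal Q$ is nonempty. It contains the posterior obtained by observing zeros, with sufficiently small Gaussian noise, on a sufficiently fine finite grid. Restriction cannot increase KL divergence, so Equation (11) with fixed $Q$ gives $\limsup\min F\le\inf\mathcal F<\infty$.

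Conversely, extend a minimizer $q$ of $F$ to a path law $Q$, using the prior conditional law given $\mathbf x$. This preserves the KL divergence. By Equation (5) and the Lipschitz bound on $v(s)$, Equation (11) applies. Thus $\min F=\mathcal F(Q)+o(1)\ge\inf\mathcal F-o(1)$.

### 6.2 Wide Boxes

Let $a\to\infty$. Lemma 4 with $A=\emptyset$ gives $J(1)=o(e^{-a^2/2})$. By Equation (3),
$$\mathcal F(P)\sim2\phi_1(a)\sqrt{\lambda_2/2\pi}=\pi^{-1}\sqrt{\lambda_2}\,e^{-a^2/2}.$$
If $\mathcal F(Q)\le\mathcal F(P)$, the operator in (G1) has norm $O(e^{-a^2/4})$. The variances and covariance of $x(s)$ and $x'(s)$ then differ from their prior values by $O(e^{-a^2/4})$. This changes the integrand in Equation (6) by a factor $1+o(1)$. Hence $\inf\mathcal F\sim\mathcal F(P)$.

For the true probability, note that the spectral density ensures $|\kappa(s)|<1$ for $s\ne0$. As $\kappa(s)=1-\lambda_2s^2/2+o(s^2)$, the theorem of Pickands (1969) gives
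$$P(\max x>a)\sim(2\pi)^{-1}\sqrt{\lambda_2}\,e^{-a^2/2}.$$
Crossing both walls requires $\max_{s,s'}(x(s)-x(s'))>2a$. This field has maximal variance below four, so the event has probability $o(e^{-a^2/2})$ by Borell's inequality. Adding the two walls completes the proof. ∎

## 7. Divergence and Its Threshold

This section proves parts 1–3 of Theorem 2. For part 1, suppose $F$ were bounded along a subsequence. Equation (5) would give $v_n\ge c$, and Lemma 1 would give $F\ge\sum_nq(|x_n|>a)\ge cN$, a contradiction.

### 7.1 Sublinear Width

Let $\lambda_2=\infty$ and $2\le k=o(N)$, and suppose $F(q)\le C$ along a subsequence. Equations (4), (5) and (9) imply
$$\sum_{n\ge2}q(E_n)\le C. \tag{12}$$
We show that this sum must diverge.

Consider the real functions $\psi(s)=\int e^{i\omega s}\zeta(\omega)f(\omega)\,d\omega$, with $\zeta$ bounded and compactly supported. They are smooth. They are also dense in $C[0,1]$, because a measure annihilating them has an entire Fourier transform that vanishes on a set of positive measure. Fix one with $\frac12\le\psi\le2$.

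This function is the covariance of $x(s)$ with a fixed variable of finite variance, so $\boldsymbol\psi^T\mathbf K^{-1}\boldsymbol\psi\le C$. Under $q$, the variable
$$t=\frac{\boldsymbol\psi^T\boldsymbol\Sigma^{-1}\mathbf x}{\boldsymbol\psi^T\boldsymbol\Sigma^{-1}\boldsymbol\psi}$$
is independent of $\mathbf y=\mathbf x-t\boldsymbol\psi$. Its variance is at least $c$ by (G1), and at most $4v_1$.

Fatou's lemma gives $Nd(1/N)\to\infty$, so the total variation of $x$ has infinite prior mean. A measurable seminorm of a Gaussian process is either almost surely infinite or integrable, by the zero–one law and Fernique's theorem (Bogachev, 1998). Hence $(a-x)/\psi$ is $P$-almost surely continuous and of unbounded variation.

The increments of $T$ are those of $(a-x)/\psi$. Since $A_{n+1}\subset B_n$, the moving minimum $\min_{A_n}T$ falls by at most $\Lambda_n$ from $n$ to $n+1$. After subtracting $t$, this moving minimum converges uniformly to $(a-x)/\psi$, because $w\to0$. Downward variation is lower semicontinuous, so $\sum_n\Lambda_n\to\infty$ almost surely under $P$. By (G1), it also diverges in probability under $q$.

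For the same reason, $\max_n|T_n|$ is tight under $q$, and the largest oscillation of $T$ over a window tends to zero in probability. Choose a constant $C_1$ so that, with probability at least $\frac12$, we have $\max_n|T_n|\le C_1$ and all these oscillations are at most $a$. Call this event $\mathcal E$; it depends only on $\mathbf y$. The density of $t$ is bounded below on $[-C_1,C_1]$, so Equation (10) gives
$$\sum_nq(E_n)\ge c\,\Big\langle\mathbb I[\mathcal E]\sum_n\Lambda_n\Big\rangle_q\to\infty .$$
This contradicts Equation (12). ∎

### 7.2 Linear Width

Let $Q$ be the posterior given finitely many noisy zero observations, as in Section 6.1. It has finite KL divergence from $P$, and its restrictions satisfy $\boldsymbol\Sigma\preceq\mathbf K$. Its maximal variance can be made arbitrarily small. By Dudley's inequality, so can $\epsilon=Q(\max|x|>a)$.

Equation (8) with $L=1$ gives
$$q(X_U)\le\min(\epsilon,Ch^{\vartheta/2})\le C\epsilon^{1/2}(|U|/k)^{\vartheta/4}.$$
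Fix $Q$ so that Lemma 5 applies. Each group then contributes $O(1)$ to $F$, and there are $O(N/k)=O(1)$ groups. Thus $\min F$ is bounded. ∎

## 8. Rate of Divergence

Theorem 3 rests on two facts about kernels of Matérn type. The first, proved in Appendix A, identifies $\mathcal I(v)$ as the cost of shrinking the variance to $v$.

**Lemma 6.** *Let $v\to0$ with $\mathcal I(v)=o(N)$.*

*(a) If $\frac1N\sum_nv_n\le v$, then $\mathrm{KL}(q\|p_0)\ge(1-o(1))\,\mathcal I(v)$.*

*(b) There is a $q$ with $\boldsymbol\Sigma\preceq\mathbf K$, $\max_nv_n\le v$ and $\mathrm{KL}(q\|p_0)\le(1+o(1))\,\mathcal I(v)$.*

The second, proved in Appendix B, says that a cost of this size cannot make the path locally smoother. Let $U_j=\{j-k,\dots,j+k\}$. Let $\hat q_j$ be the law on $U_j$ under which $x_j\sim r_{v_j}$ and, independently, the increments $x_i-x_j$ have their prior joint law.

**Lemma 7.** *Let $\nu<1$, $2\le k=o(N)$, $\max_nv_n\le\bar v<a^2$ and $\mathrm{KL}(q\|p_0)\le w^{-o(1)}$. Apart from $O(Nw^c)$ exceptions, every site $j$ with $v_j\ge v_*$ has $U_j\subset\{1,\dots,N\}$ and satisfies*
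$$q_j(E)\ge e^{-1}\hat q_j(E)-O(w^2)$$
*for all events $E$ depending on $\mathbf x_{U_j}$.*

Throughout this section, $\mathcal I(v_*)$ is a constant times a power of $\log M$. For $k\ge2$ we also have $w^\nu=wM$.

### 8.1 Small Variances Suffice

Fix $\delta\in(0,1)$, and take $q$ from Lemma 6(b) with $v=(1-\delta)v_*$. For $k=1$, Lemma 4 gives
$$\sum_n\Delta_n\le CNe^{-a^2/2v}=CN^{1-1/(1-\delta)}\to0 .$$

For $k\ge2$, an exit in $G_j$ implies $X_U$ with $U=\{j\}\cup G_j$. Apply Equation (7) with $\vartheta=\nu$ and $t=w^\nu\log(1/w)$. Together with Equation (4), it gives
$$\sum_{n\in G_j}q_j(E_n)\le Ct\,\phi_v(a-t)+O(w^2)\le w\,M^{1-1/(1-\delta)+o(1)}+O(w^2).$$
By Equation (9), again $\sum_n\Delta_n\to0$. Letting $\delta\downarrow0$,
$$\min\{F(q):\max_nv_n\le\bar v\}\le(1+o(1))\,\mathcal I(v_*). \tag{13}$$

### 8.2 Small Variances Are Necessary

Let $q$ attain the minimum in Equation (13), as Lemma 1(c) permits. Fix $\delta>0$, and call a site $j$ *large* if $v_j\ge(1+\delta)v_*$. We claim that at most $NM^{-c}$ sites are large, for some $c=c(\delta)>0$.

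For $k=1$, a large site contributes at least $q(|x_j|>a)\ge N^{-1/(1+\delta)-o(1)}$ to $F$. The claim follows from Equation (13).

For $k\ge2$, we first bound exits under $\hat q_j$. Let $m_l=\langle\max(x_1,\dots,x_l)\rangle_{p_0}$. By stationarity,
$$m_l-m_{l-1}=\Big\langle\big(x_0-\max_{-l<i<0}x_i\big)^+\Big\rangle$$
is nonincreasing in $l$. Dudley's inequality gives $m_k\le Cw^\nu$. Keeping only the two endpoints gives $m_{lk}\ge c(lw)^\nu$. For a large fixed integer $l$ we conclude that
$$m_k-m_{k-1}\ge\frac{m_{lk}-m_k}{lk}\ge\frac{cw^\nu}{k}.$$

Use Section 5.3 with $t=x_j$ and $\psi=1$. Under $\hat q_j$ we have $\langle\Lambda_n\rangle=m_k-m_{k-1}$, so $\sum_{G_j}\Lambda_n$ has mean at least $cw^\nu$. The ranges in Equation (10) are disjoint, so this sum is at most the oscillation $\Omega$ of $\mathbf x$ on $U_j$. Discarding the event $\Omega>a$ therefore loses at most $\langle\Omega^2\rangle/a=O(w^{2\nu})$. On the remaining event the ranges lie in $[0,a]$, where $r_{v_j}\ge ce^{-a^2/2v_j}$. Thus
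$$\sum_{n\in G_j}\hat q_j(E_n)\ge c\,w^\nu e^{-a^2/2v_j}.$$

By Lemma 7 and Equation (9), every large site that is not exceptional satisfies
$$\sum_{n\in G_j}\Delta_n\ge c\,w\,M^{\delta/(1+\delta)} .$$
Each $\Delta_n$ is nonnegative and occurs in fewer than $k$ of the groups $G_1,G_2,\dots$. There are hence at most $CNF(q)M^{-\delta/(1+\delta)}$ such sites, and the claim follows.

Every input is now within distance $M^{-c}$ of one that is not large. By (G1),
$$|\sqrt{v_m}-\sqrt{v_n}|\le M^{o(1)}\,d(|s_m-s_n|),$$
which is $o(\sqrt{v_*})$ at that distance. Since $\delta$ was arbitrary, $\max_nv_n\le(1+o(1))v_*$.

The constraint in Equation (13) is therefore inactive. So $q$ is a fixed point, and it has the largest $Z_{\rm EP}$ among those allowed. Lemma 6(a) gives $F(q)\ge\mathrm{KL}(q\|p_0)\ge(1-o(1))\mathcal I(v_*)$. Finally, a mean variance below $(1-\delta)v_*$ would contradict Equation (13), again by Lemma 6(a). This proves Theorem 3. ∎

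## 9. The Cumulant Correction

Opper et al. (2013) estimate the error $\log R=\log Z-\log Z_{\rm EP}$ of factorized EP by a cumulant expansion. In the box its leading term is
$$R_4=\frac1{48}\sum_{m\ne n}c_{4m}c_{4n}\left(\frac{\Sigma_{mn}}{v_mv_n}\right)^4 .$$
This term detects the divergence, but overstates it by an unbounded factor.

**Corollary 8.** *For $k=1$ and a kernel of Matérn type with $\nu<1$, we have $\log R\sim\mathcal I(v_*)$ and, for large $N$,*
$$R_4\ge c\,(\log N)^2\log R .$$

*Proof.* The first statement follows from Theorem 3, since $\log Z$ is bounded. Write $\mathcal I=\mathcal I(v_*)$.

The fixed point minimizes $\mathrm{KL}(q'\|p_0)+\frac12\sum_n\tau_nv_n'$ over $q'$. Comparing it with Lemma 6(b) at variance $2v_*$ gives
$$(1-o(1))\,\mathcal I\le(2^{-1/2\nu}+o(1))\,\mathcal I+v_*\sum_n\tau_n .$$
Hence $\sum_n\tau_n\ge c\,\mathcal I/v_*$. By Equation (3), $\tau_n\le N^{-1+o(1)}$ for all $n$, and the sites with $v_n<v_*/2$ contribute only $o(1)$ to this sum.

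Divide $[0,1]$ into $O(\mathcal I)$ cells of length $cv_*^{1/2\nu}$. Since $\boldsymbol\Sigma\preceq\mathbf K$, increments within a cell have variance at most $v_*/2$. Two sites in one cell with variances at least $v_*/2$ therefore have correlation at least $\frac12$.

Equations (2) and (3) give $c_{4n}/v_n^2=-(a^2+o(1))\tau_n$, so every term of $R_4$ is nonnegative. Keep only the pairs just described, and apply Cauchy–Schwarz over the cells:
$$R_4\ge c\,\frac{(\mathcal I/v_*)^2}{\mathcal I}-C\sum_n\tau_n^2\ge c\,\mathcal I\,(\log N)^2. \qquad ∎$$

In the Ornstein–Uhlenbeck example, the error is of order $\log N$ and the correction is at least of order $(\log N)^3$.

## 10. Future Directions

For the box, smoothness determines whether a junction tree of sublinear width removes the divergence of EP. Our results concern zero-mean fixed points, and do not say which of them an iteration will reach. At the borderline $\nu=1$, Theorem 2 gives divergence, but we have not found its rate for $k\ge2$.

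Equation (6) defines an approximation that needs no grid. It would be useful to minimize it directly, and to extend it to one-sided constraints, where the mean is no longer zero. For inputs in higher dimensions, it is natural to ask whether a cluster approximation leads in the same way to the expected Euler characteristic.

## Appendix A. The Cost of Shrinking the Variance

We prove Lemma 6. Define $\omega_0$ and $\rho$ by $v=bf_\infty\omega_0^{-2\nu}$ and $\rho f_\infty=\omega_0^\alpha$. Then $\rho v=b\omega_0$ and $\mathcal I(v)=\nu b\omega_0$. We use
$$\frac1{2\pi}\int\frac{du}{1+|u|^\alpha}=b,\qquad\frac1{2\pi}\int\log(1+|u|^{-\alpha})\,du=\alpha b. \tag{14}$$

### A.1 Lower Bound

The Gibbs variational inequality, applied to $\rho|\mathbf x|^2/2N$, gives
$$\mathrm{KL}(q\|p_0)\ge\tfrac12\log\det(\mathbf I+\rho\mathbf K/N)-\tfrac12\rho v .$$
The sampled process has spectral density $f_N(\omega)=\sum_{l\in\mathbb Z}f(\omega+2\pi Nl)\ge f(\omega)$ on $[-\pi N,\pi N]$.

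A positive Toeplitz determinant is a product of one-step prediction variances. Each is at least the geometric mean of the symbol, by the Kolmogorov–Szegő formula (Grenander and Szegő, 1958). Since $\omega_0=o(N)$, rescaling and Fatou's lemma yield
$$\log\det(\mathbf I+\rho\mathbf K/N)\ge\frac1{2\pi}\int_{-\pi N}^{\pi N}\log(1+\rho f)\,d\omega\ge(1-o(1))\,\alpha b\omega_0 .$$
As $\frac12(\alpha-1)=\nu$, part (a) follows.

### A.2 Upper Bound

Fix $\delta>0$. Let $Q$ be the prior reweighted by $\exp(-\frac\rho2\int_{-\delta}^{1+\delta}x^2\,ds)$. Its covariance is the posterior covariance after observing $x$ on $[-\delta,1+\delta]$ in white noise of intensity $1/\rho$. In particular $\boldsymbol\Sigma\preceq\mathbf K$.

For a spectral density of Matérn type, the covariance operator on an interval of length $l$ has eigenvalues $\mu_i\sim f_\infty(\pi i/l)^{-\alpha}$ (Widom, 1963). With Equation (14),
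$$\mathrm{KL}(q\|p_0)\le\frac12\sum_i\Big[\log(1+\rho\mu_i)-\frac{\rho\mu_i}{1+\rho\mu_i}\Big]\sim(1+2\delta)\,\mathcal I(v).$$

The posterior variance is at most the mean squared error of any linear filter. Use the filter $\omega_0\varphi(\omega_0\,\cdot)$, where $\hat\varphi$ is real, even, smooth, compactly supported and equal to one near zero. With observations on the whole line, its mean squared error is asymptotic to
$$f_\infty\omega_0^{-2\nu}\,\frac1{2\pi}\int\Big[(1-\hat\varphi(u))^2|u|^{-\alpha}+\hat\varphi(u)^2\Big]du .$$
Choosing $\hat\varphi$ close to $(1+|u|^\alpha)^{-1}$ makes this smaller than $(1+\delta)v$.

The function $\varphi$ decays faster than any power. For $s\in[0,1]$, truncating the filter to the observed interval thus changes its root mean squared error by less than any power of $1/\omega_0$. So $\max_nv_n\le(1+2\delta)v$ for small $v$. Replace $v$ by $v/(1+2\delta)$, and let $\delta$ tend to zero slowly. ∎

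## Appendix B. Local Increments Keep Their Prior Law

We prove Lemma 7. Extend the grid to all integers, and work in the Hilbert space spanned by the $x_i$, with the prior norm $|\cdot|$. Extend $H$ from (G1) by zero. Let $\Pi_j$ project onto the span of the increments $x_i-x_j$ with $i\in U_j$.

### B.1 Averaging the Projections

With $\gamma=\min(1,2-2\nu)$, we claim that
$$\frac1N\sum_{j\in\mathbb Z}|\Pi_j\xi|^2\le Cw^\gamma|\xi|^2\quad\text{for every }\xi. \tag{15}$$

Identify $x_n$ with $e^{i\omega s_n}$ in $L^2(f_N\,d\omega/2\pi)$ on $[-\pi N,\pi N]$. On this interval $f_N\le C(1+|\omega|)^{-\alpha}$. Let $e_l$ be an orthonormal basis for the range of $\Pi_0$. By Parseval's identity, the left side of Equation (15) equals
$$\frac1{2\pi}\int|\xi(\omega)|^2f_N(\omega)\,m(\omega)\,d\omega,\qquad m=f_N\sum_l|e_l|^2 .$$
It suffices to show that $m\le Cw^\gamma$.

The sum $\sum_l|e_l(\omega)|^2$ is the maximum of $|\sum_{n\in U_0}c_ne^{i\omega s_n}|^2$ over complex coefficients with $\sum c_n=0$ and $|\sum c_nx_n|=1$. Suppose a smooth, compactly supported $\varphi$ agrees with $e^{i\omega s}$ on $[-w,w]$ up to an additive constant. Fourier inversion and Cauchy–Schwarz bound this maximum by
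$$\frac1{2\pi}\int\frac{|\hat\varphi|^2}{f}\le C\int|\hat\varphi(\omega')|^2(1+|\omega'|)^\alpha\,d\omega' .$$

Let $\chi$ be a smooth cutoff equal to one on $[-1,1]$.

- For $|\omega|\ge1/w$, take $\varphi(s)=\chi(s/w)e^{i\omega s}$. The integral is $O(w|\omega|^\alpha)$, so $m\le Cw$.
- For $|\omega|\le1/w$, take $\varphi(s)=\chi(s/w)(e^{i\omega s}-1)$. This is $\omega w$ times a function of $s/w$ with fixed support and uniformly bounded derivatives. The integral is $O(\omega^2w^{2-2\nu})$, so $m\le C(1+|\omega|)^{1-2\nu}w^{2-2\nu}\le Cw^\gamma$.

This proves Equation (15).

### B.2 Comparing the Local Laws

Apply Equation (15) to $\xi=x_0$. Some $0\le i\le Nw^{\gamma/2}$ then has $|\Pi_{-i}x_0|^2\le Cw^{\gamma/2}$. By stationarity, for every $j$,
$$|\Pi_jx_j|\le|\Pi_0x_i|+d(i/N)\le Cw^{c}.$$
Applying Equation (15) to the columns of $H$, and using (G1), gives
$$\frac1N\sum_j\|\Pi_jH\|_{\rm HS}^2\le w^{\gamma-o(1)} .$$
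Hence all but $O(Nw^{\gamma/3})$ sites have both $\|\Pi_jH\|_{\rm HS}^2\le w^{\gamma/2}$ and $U_j\subset\{1,\dots,N\}$.

Take such a site with $v_j\ge v_*=w^{o(1)}$. As coordinates on $U_j$, use $x_j/\sqrt{v_j}$ and a prior-orthonormal basis of the increments. Under $q$ their covariance is $\mathbf I+\Gamma$, with
$$\|\Gamma\|_{\rm HS}\le\|\Pi_jH\|_{\rm HS}+\frac{2\,(|\Pi_jx_j|+\|\Pi_jH\|_{\rm HS})}{\sqrt{v_j}}\le Cw^c .$$

Let $\hat q$ be the standard Gaussian in these coordinates. Then $g=\log(q/\hat q)$ on $U_j$ is a quadratic with $\|g\|_{L^2(\hat q)}\le C\|\Gamma\|_{\rm HS}$. By (G3) and Markov's inequality with a high moment, $\hat q(g<-1)=O(w^2)$.

The laws $q_j$ and $\hat q_j$ arise from $q$ and $\hat q$ through the same weight $r_{v_j}(x_j)/\phi_{v_j}(x_j)$, which is bounded by Equation (4). Therefore $q_j=e^g\hat q_j$ on $U_j$, and
$$q_j(E)\ge e^{-1}\big(\hat q_j(E)-\hat q_j(g<-1)\big)\ge e^{-1}\hat q_j(E)-O(w^2). \qquad ∎$$
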